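# How Many Principal Components Can the Functional Sieve Bootstrap Use? Validity up to $mp=n$, with an Application to Change-Point Detection

Claude

*Autonomous unpublished manuscript*

**Abstract** The functional sieve bootstrap (FSB) fits a vector autoregression of order $p$ to $m$ estimated principal component scores of a functional time series of length $n$. Its published theory requires $m=o(n^{1/42})$. For a class of linear and nonlinear processes, and for slowly growing $p$, we show that the true limit is $mp=n$. If $m\to\infty$ and $\limsup mp/n<1$, the FSB is consistent for the partial sum process and, uniformly in the frequency, for the spectral density operator. This holds without sparsity, regularization or eigenvalue gaps, although the variance of the resampled innovations can be arbitrarily small. The usual degrees-of-freedom correction destroys the consistency. The FSB-based CUSUM test has the correct asymptotic size below the threshold and asymptotic size one above it.

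## 1 Introduction

Let $X_1,\dots,X_n$ be observations of a centered stationary process in a separable Hilbert space $\mathcal H$. Under short-range dependence, the partial sum process
$$Z_n(t)=n^{-1/2}\sum_{s\le nt}X_s,\qquad t\in[0,1],$$
converges weakly to a Brownian motion $W$ whose covariance $C_W$ is the long-run covariance operator; see Berkes, Horváth and Rice (2013).

The FSB of Paparoditis (2018) carries the autoregressive sieve bootstrap (Kreiss, Paparoditis and Politis, 2011) over to this setting. It fits a VAR($p$) model to the first $m$ estimated scores and resamples the rest of each curve as if it were independent noise. Paparoditis, Wegner and Wendler (2024) proved that the FSB reproduces the limit $W$, and they used it to calibrate a CUSUM test. Their conditions involve the eigenvalue gaps and imply $p=o(n^{1/14})$ and $m=O(p^{1/3})$.

Any dependence outside the first $m$ components is lost by the FSB, so one would like $m$ to be large. How large may it be? One expects $mp/n\to0$ to be necessary, because each equation of the VAR has $mp$ regressors and overfitting shrinks the residual variance by the factor $1-mp/n$. In regression with proportionally many parameters, this shrinkage makes the uncorrected residual bootstrap invalid; see Bickel and Freedman (1983) and El Karoui and Purdom (2018). Existing autoregressive bootstraps for high-dimensional time series avoid the problem by assuming sparsity (Adamek, Smeekes and Wilms, 2023) or by first extracting a few factors (Bi, Shang, Yang and Zhu, 2021).

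The first aim of this paper is to show that $mp/n\to0$ is not necessary. The spurious coefficients of the fitted model amplify the innovations by exactly the amount that overfitting has removed, and they do so at every frequency. The reason is that Yule–Walker fitting inverts the filter $I-zS$, with $S$ the shift, on the span of the lagged scores. When most scores behave like noise, this inverse is random but its average is still a one-sided filter, and a one-sided filter cannot correlate an innovation with its past. The cancellation lasts until the VAR interpolates the data, at $mp\approx n$.

Our second aim is to derive the consequences for the CUSUM test, under the null hypothesis and under local alternatives.

The results need an assumption that the papers above do not make: the coordinates of high index must approach Gaussian white noise in relative entropy. Neither class of processes contains the other. The proofs use a spectral bound of Bandeira, Boedihardjo and van Handel (2023); Gaussian block-Hankel matrices were studied earlier by Loubaton (2016). Orthogonal invariance was used for large VARs by Bykhovskaya and Gorin (2022), and the martingale decomposition is that of Phillips and Solo (1992).

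Section 2 describes the procedure and states the main results. Section 3 treats change-point detection. All proofs are in the Appendix.

## 2 Notation and Main Result

Let $\mathcal C_h=\mathbb E\langle X_0,\cdot\rangle X_h$ and $\mathcal F_\omega=(2\pi)^{-1}\sum_h\mathcal C_he^{-ih\omega}$, so that $C_W=2\pi\mathcal F_0$. The nuclear norm is $\|\cdot\|_N$. A star refers to the bootstrap law given the data.

### 2.1 The FSB procedure

**Step 1:** Compute the leading eigenpairs $(\hat\lambda_j,\hat v_j)$, $j\le m$, of the sample covariance operator $\hat{\mathcal C}_0$. Form the scores $\hat\xi_t=(\langle X_t-\bar X_n,\hat v_j\rangle)_{j\le m}$ and the remainders $\hat U_t=X_t-\bar X_n-\sum_{j\le m}\hat\xi_{j,t}\hat v_j$.

**Step 2:** Compute the Yule–Walker matrices $\hat A_1,\dots,\hat A_p$ of the scores, and the residuals $\hat e_t=\hat\xi_t-\sum_j\hat A_j\hat\xi_{t-j}$ for $p<t\le n$.

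**Step 3:** Let $I_t$, $t\in\mathbb Z$, be independent and uniform on $\{p+1,\dots,n\}$, and let $e_t^*$ be the centered residual with index $I_t$. Let $\xi^*$ be the causal stationary solution of $\xi_t^*=\sum_j\hat A_j\xi^*_{t-j}+e_t^*$. Independently, draw $U_t^*$ with replacement from the $\hat U_s$. Put $X_t^*=\sum_{j\le m}\xi^*_{j,t}\hat v_j+U_t^*$.

**Step 4:** Put $Z_n^*(t)=n^{-1/2}\sum_{s\le nt}X_s^*$.

We write $\mathcal F^*_\omega$ for the spectral density operator of $(X_t^*)$.

### 2.2 Bootstrap validity

We describe the process in coordinates,
$$X_t=\sum_{j\ge1}\eta_{j,t}\varphi_j,\qquad \sum_j\|\varphi_j\|^2<\infty ,$$
and suppose that there are $\psi_j\in\mathcal H$ with $\langle\varphi_i,\psi_j\rangle=\delta_{ij}$. The Karhunen–Loève expansion with standardized scores is one such representation. Let $s_d$ be the largest eigenvalue of the Gram matrix of $\psi_1,\dots,\psi_d$.

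Let $\eta^{(d)}$ be obtained from $\eta$ by replacing all coordinates $j>d$ with independent standard normal variables. With KL the Kullback–Leibler divergence between laws, put
$$\kappa_d=\sup_n\frac1n\,\mathrm{KL}\big((\eta_t)_{1\le t\le n}\,\big|\,(\eta^{(d)}_t)_{1\le t\le n}\big).$$

**Assumption 2.1.** The process $(\eta_t)$ is centered, strictly stationary and ergodic, and:

1. The matrices $\Gamma(h)=(\mathbb E\eta_{i,0}\eta_{j,h})_{i,j}$ are bounded operators on $\ell^2$ with $\sum_h(1+|h|^3)\|\Gamma(h)\|<\infty$. The operator $f(\omega)=\sum_h\Gamma(h)e^{-ih\omega}$ is bounded below by a positive constant, uniformly in $\omega$.
2. $\sup_{i,j}\sum_{h_1,h_2,h_3}|\mathrm{cum}(\eta_{i,0},\eta_{j,h_1},\eta_{i,h_2},\eta_{j,h_3})|<\infty$.
3. $\kappa_d\to0$ as $d\to\infty$.

**Remark 2.1.** Let $\varepsilon_t=\sum_jg_{j,t}\varphi_j$ be i.i.d. Gaussian noise in its Karhunen–Loève expansion.

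(i) Let $X_t=\varepsilon_t+\sum_j\zeta_{j,t}\varphi_j$, where $\zeta$ is independent of the noise and $\sum_j\mathbb E\zeta_{j,0}^2<\infty$. Convexity of KL gives $\kappa_d\le\frac12\sum_{j>d}\mathbb E\zeta_{j,0}^2$. So Assumption 2.1 holds for every centered stationary ergodic $\zeta$ that meets the summability conditions in parts 1 and 2. The signal may be nonlinear, non-Gaussian and infinite-dimensional.

(ii) Let $\eta_t=A\eta_{t-1}+g_t$ with $A$ Hilbert–Schmidt and $\|A\|<1$. Let $\Pi_d$ project on the first $d$ coordinates. Comparison with the recursion driven by $\Pi_dA\Pi_d$ gives $\kappa_d\le\frac12\|\Gamma(0)\|\,\|A-\Pi_dA\Pi_d\|_{HS}^2$, and Assumption 2.1 holds.

(iii) Part 3 excludes processes whose coordinates of high index remain non-Gaussian or correlated, such as $X_t=\rho X_{t-1}+\varepsilon_t$ with a scalar $\rho\neq0$.

The next assumption concerns the order only.

**Assumption 2.2.** $p=p(n)\to\infty$, and for some sequence $d=d(n)\ge1$,
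$$p^{14}\Big(\kappa_d+\frac{d^2+s_d}{n}\Big)\to0 .$$

Every sufficiently slowly growing $p$ qualifies. If $\kappa_d$ decays and $s_d$ grows polynomially, then $p$ may be a power of $n$. If $\kappa_d=0$ for some $d$, the condition reads $p=o(n^{1/14})$. The exponent has not been optimized.

**Theorem 2.1.** *Let Assumptions 2.1 and 2.2 hold, let $m\to\infty$, and suppose $\limsup mp/n<1$. Then:*

*(a) $Z_n^*\Rightarrow W$ in probability;*

*(b) $\sup_\omega\|\mathcal F_\omega^*-\mathcal F_\omega\|_N\to0$ in probability;*

*(c) $\mathbb E^*\|e_1^*\|^2\le(1-mp/n)\,\mathbb E\|X_0\|^2+o_P(1)$.*

The constant $1$ cannot be increased.

**Theorem 2.2.** *Let Assumption 2.1 hold, let $p=o(n)$ and $m\le n-1$, and suppose $(m-1)p\ge n-2$. Then almost surely all centered residuals vanish, for every solution of the Yule–Walker equations. With the resulting $\xi^*\equiv0$, we have $Z_n^*\Rightarrow0$ in probability.*

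**Remark 2.2.** (i) Suppose $mp/n\to c\in(0,1)$. For independent data, part (c) shows that the resampled innovations have the wrong variance. Yet multiplying them by $(1-mp/n)^{-1/2}$, as one would in regression, changes the limit in (a) to $(1-c)^{-1/2}W$.

(ii) By a diagonal argument, (a)–(c) also hold for some sequences with $mp/n\to1$. Along these, the innovations tend to zero and the bootstrap is still consistent. We do not determine the behavior throughout the window $mp/n\to1$.

## 3 Change Point Detection

### 3.1 Behavior under the null hypothesis

For observations $Y_1,\dots,Y_n$, the CUSUM statistic is
$$T_n=\max_{k<n}n^{-1/2}\Big\|\sum_{s\le k}(Y_s-\bar Y_n)\Big\|.$$
The test rejects if $T_n\ge C^*_{1-\alpha}$, the $(1-\alpha)$-quantile of the same statistic computed from an FSB sample. In this section we also assume $Z_n\Rightarrow W$.

Under the null hypothesis $Y_s=X_s$, the limit of $T_n$ is $\sup_t\|W(t)-tW(1)\|$. Its distribution function is continuous, vanishes at zero and is strictly increasing on $(0,\infty)$. The continuous mapping theorem therefore gives the following dichotomy.

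**Corollary 3.1.** *Under the null hypothesis, $P(T_n\ge C^*_{1-\alpha})$ tends to $\alpha$ under the conditions of Theorem 2.1, and to $1$ under those of Theorem 2.2.*

### 3.2 Consistency under local alternatives

Let $Y_s=X_s+n^{-r}\mu\,1\{s>nt^*\}$, with $t^*\in(0,1)$ and $\mu\ne0$. The FSB is applied to the $Y_s$ without removing the change. Paparoditis, Wegner and Wendler (2024) treat every $\mu$ with $r>1/4$. For changes in the Cameron–Martin space we can take any $r>0$, even with a nearly saturated VAR.

**Theorem 3.1.** *Let $\mu=\sum_ja_j\varphi_j$ with $\sum_ja_j^2<\infty$, and let $p^{14}n^{-2r}\to0$. Under the conditions of Theorem 2.1, its conclusions hold for the FSB applied to $Y_1,\dots,Y_n$.*

For $r<1/2$ the statistic $T_n$ diverges, while the critical values stay bounded in probability.

**Corollary 3.2.** *Under the conditions of Theorem 3.1 with $0<r<1/2$, we have $P(T_n\ge C^*_{1-\alpha})\to1$.*

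## Appendix: Proofs

We prove Theorems 2.1 and 3.1 together. Thus the data are $Y_t=X_t+\sum_ja_{j,t}\varphi_j$, with deterministic coefficients satisfying
$$n^{-1}\sum_{t\le n}\sum_ja_{j,t}^2=o(p^{-14}).\tag{1}$$
Fix $\epsilon>0$ with $(m+d+2)(p+1)\le(1-\epsilon)n$ for large $n$. Throughout, $n$ is large, $C$ denotes constants depending only on $\epsilon$ and the process, and $\delta_n$ denotes deterministic null sequences. We use the following notation.

- Vectors in $\mathbb C^n$ are elements of $\ell^2(\mathbb Z)$ supported on $\{1,\dots,n\}$. Inner products are linear in the second argument, $\dagger$ is the adjoint, and $\|\cdot\|_4$ is the $\ell^4$ norm. We put $(Sx)_t=x_{t+1}$ and $A_z=I-zS$.
- For a matrix $M$ with $n$ rows, $M^c$ is $M$ with centered columns, and
$$H(M)=n^{-1/2}[M,S^{-1}M,\dots,S^{-(p-1)}M],\qquad H_+(M)=[n^{-1/2}SM,\ H(M)].$$
The blocks are indexed by the lag $j=-1,\dots,p-1$. All columns are supported on $\mathcal J=\{0,\dots,n+p-1\}$.
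- $M$ is *$\Lambda$-regular* if $\Lambda^{-1}\|b\|\le\|H_+(M)b\|\le\Lambda\|b\|$ for all $b$. The word *regular* refers to one fixed, sufficiently large $\Lambda$.
- $K=K(M)$ is the range of $H=H(M)$, and $P$ is the projection onto $K$. For $|z|\le1$ put
$$R_z=H(H^\dagger A_zH)^{-1}H^\dagger,\qquad L_z=I-A_zR_z .$$
So $R_zx$ is the unique $y\in K$ with $x-A_zy\perp K$, and $R_z=(I-zPS)^{-1}P$. These objects depend only on the span of $M$.
- $(\mathbf Yv)_t=n^{-1/2}\langle Y_t-\bar Y_n,v\rangle$, so that $\mathbf Y^\dagger\mathbf Y=\hat{\mathcal C}_0$. The space $E\subset\mathbb R^n$ is spanned by the $m$ leading eigenvectors of $\mathbf Y\mathbf Y^\dagger$, that is, by the score series. For $v$ in the complexification $\mathcal H_{\mathbb C}$, put $u_v=P_E\mathbf Yv$.
- $V_0=(\eta_{j,t}+a_{j,t})_{t\le n,\,j\le d}$. The matrices $G_1$ and $G$ have $n$ rows and independent standard normal entries, independent of $V_0$. The matrix $G$ has $N=(m-d-2)_+$ columns. The matrix $G_1$ has $d+2$ columns if $m\le n/p^6$, and two columns otherwise. We put $V=[V_0,G_1]$.
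- $P^\circ$ is the law under which $V_0$ has its true distribution and the coordinates $j>d$ of the $Y_t$ are independent standard normal, independent of $V_0$. Since $\eta$ is centered, the Cameron–Martin formula shows that the true law has divergence at most
$$n\kappa_d+\tfrac12\sum_{t,j}a_{j,t}^2=o(n/p^{14})\tag{2}$$
from $P^\circ$.
- $b_q=\sum_{|h|>q}\|\Gamma(h)\|$ and $\sigma_q(u,z)=\sum_{|h|\le q}z^h\langle u,S^hu\rangle$.

We quote one result from random matrix theory.

**Theorem A** (Bandeira, Boedihardjo and van Handel, 2023, Theorem 2.1). *Let $X=B_0+\sum_ig_iB_i$, with self-adjoint $D\times D$ matrices $B_i$ and independent standard normal $g_i$. Let $X_{\rm free}=B_0\otimes1+\sum_iB_i\otimes s_i$, with a free semicircular family $(s_i)$. Put $\sigma^2=\|\sum_{i\ge1}B_i^2\|$, and let $v^2$ be the norm of the covariance matrix of the entries of $X$. With probability at least $1-e^{-t^2}$, every eigenvalue of $X$ lies within $C\{(v\sigma)^{1/2}(\log D)^{3/4}+vt\}$ of the spectrum of $X_{\rm free}$, where $C$ is universal.*

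The proof rests on six lemmas. Lemma A.3 is the source of the cancellation.

**Lemma A.1.** *Let $M$ be $2\Lambda$-regular, possibly complex, and let $|z|\le1$.*

*(a) $\mathrm{Re}\langle y,A_zy\rangle\ge\|y\|^2/(Cp^2)$ for $y\in K$. Moreover $\|R_z\|\le Cp^2$ and $\|L_z\|\le Cp$.*

*(b) If $x\in u+A_zK$, then $\|L_zu-x\|\le Cp\|H(M)^\dagger x\|$.*

*(c) If $|z|=1$, then $\|L_zx\|^2=\|x\|^2+2\mathrm{Re}\langle x,zSR_zx\rangle$ for all $x$.*

**Lemma A.2.** *Let $G_s$ have $n$ rows and at most $m+d+2$ columns. Let its entries be independent copies of $\sqrt{(1+s)/2}\,g+i\sqrt{(1-s)/2}\,g'$, where $s\in[0,1]$ and $g,g'$ are independent standard normal. Let $\Pi$ be a fixed projection in $\mathbb C^{\mathcal J}$ of rank at most $d(p+1)$. With probability at least $1-2e^{-n/p^2}$, all singular values of $(I-\Pi)H_+(G_s)$ and $(I-\Pi)H_+(G_s^c)$ lie in $[\epsilon/4,3]$.*

Let $R_z^G$ be the operator $R_z$ of $G^c$ if $G^c$ is regular, and zero otherwise. Put $P^G=R_0^G$ and $L_z^G=I-A_zR_z^G$.

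**Lemma A.3.** *For all $|z|\le1$ and $k\ge1$, we have $|\mathbb E\,\mathrm{tr}(R_z^GS^k)|\le Cp^7$.*

**Lemma A.4.** *There are sets $\mathcal V_n$ with $P(V_0\in\mathcal V_n)\to1$ such that $V_0^c$ is regular on $\mathcal V_n$. Given any $V_0\in\mathcal V_n$, the following holds outside an event of probability at most $C\exp(-n/(Cp^{27/2}))$.*

*The matrix $[V^c,G^c]$ is regular. For every real matrix $B$ with orthonormal columns, every complex vector $\gamma$ and every $|z|=1$, put $M=[V^cB,G^c]$ and $u=n^{-1/2}V^cB\gamma$. Then there is $x\in u+A_zK(M)$ with*
$$p^2\|H(M)^\dagger x\|+p\|x\|_4\le\delta_n\|\gamma\|,\tag{3}$$
$$\big|\|x\|^2-\sigma_q(u,z)\big|\le\big(Cb_q+(2q+1)\delta_n\big)\|\gamma\|^2,\qquad0\le q\le p.\tag{4}$$
*In addition,*
$$\mathrm{dist}(Su,K(M))^2\le(1-mp/n+\delta_n)\|u\|^2.\tag{5}$$

**Lemma A.5.** *Under $P^\circ$, the restriction of $\mathbf Y\mathbf Y^\dagger$ to $\mathbf 1^\perp$ has a Lebesgue density on the symmetric matrices. The same holds under the true law.*

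**Lemma A.6.** *Fix $v_0\in\mathcal H_{\mathbb C}$. With probability tending to one, $E$ has a $2\Lambda$-regular basis, and its operators satisfy*
$$p\|L_zu\|_4\le\delta_n\|u\|,\tag{6}$$
$$\big|\|L_zu\|^2-\sigma_q(u,z)\big|\le\big(Cb_q+(2q+1)\delta_n\big)\|u\|^2,\tag{7}$$
$$\|(I-P)Su\|^2\le(1-mp/n+\delta_n)\|u\|^2\tag{8}$$
*for all $u\in\{u_{v_0},u_{\hat v_1},\dots,u_{\hat v_m}\}$, all $|z|=1$ and all $0\le q\le p$.*

### Proof of Lemma A.1

If $y=H(M)a$, then $A_zy=H_+(M)b$ with $b_j=a_j-za_{j+1}$, where $a_{-1}=a_p=0$. Hence $a_j=\sum_{i\ge j}z^{i-j}b_i$, so $\|a\|\le p\|b\|$ and $\|y\|\le Cp\|A_zy\|$. Also
$$2\mathrm{Re}\langle y,A_zy\rangle=\|A_zy\|^2+(1-|z|^2)\|y\|^2.\tag{9}$$
For $y=R_zx$ the left side equals $2\mathrm{Re}\langle y,x\rangle\le2\|y\|\|Px\|$. Therefore $\|A_zR_zx\|\le Cp\|Px\|$, and (a) follows.

For (b), note that $L_z$ vanishes on $A_zK$, so $L_zu-x=-A_zR_zx$. Now use $\|Px\|\le C\|H(M)^\dagger x\|$.

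For (c), expand $\|x-A_zy\|^2$ and insert $\|A_zy\|^2=2\mathrm{Re}\langle y,x\rangle$ from (9). ∎

### Proof of Lemma A.2

Write either matrix as $Z=\sum_ig_iZ_i$ with real standard normal $g_i$. Summing over columns gives $\mathbb EZZ^\dagger\le(1-\epsilon)I$.

For a unit vector $b$, the vector $H_+(G_s)b$ has mean square $1$ and covariance at most $(p+1)/n$. Centering lowers the mean square by at most $(p+1)/n$, and $I-\Pi$ lowers it by at most $d(p+1)^2/n$. Hence $(1-o(1))I\le\mathbb EZ^\dagger Z\le I$.

Realize $s_i=l_i+l_i^\dagger$ with $l_i^\dagger l_j=\delta_{ij}$. The operator $\sum_iZ_i\otimes l_i$ multiplies norms by a factor between $1-o(1)$ and $1$. The operator $\sum_iZ_i\otimes l_i^\dagger$ has norm at most $\sqrt{1-\epsilon}$. So $Z_{\rm free}^\dagger Z_{\rm free}$ has its spectrum in $[\epsilon^2/9,4]$.

Apply Theorem A to $X=\begin{pmatrix}I&Z^\dagger\\Z&0\end{pmatrix}$, and put $\phi(x)=(1+\sqrt{1+4x^2})/2$. Each singular value $x\ge0$ of $Z$ gives the eigenvalue $\phi(x)\ge1$ of $X$. By the Schur complement formula, the spectrum of $X_{\rm free}$ lies in $(-\infty,0]\cup[\phi(\epsilon/3),\phi(2)]$.

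We have $\sigma\le1$. Also $v^2\le Cp/n$, because $G_s\mapsto Z$ has norm at most $\sqrt{(p+1)/n}$ for the Frobenius norms. With $t=\sqrt n/p$, the distance in Theorem A tends to zero. ∎

### Proof of Lemma A.3

For a complex $n\times N$ matrix $G$, put $H=H(G)$ and
$$B=(H^\dagger A_zH+n^{-1}I)^{-1},\qquad F(G,z)=\mathrm{tr}(HBH^\dagger S^k).$$
By (9), $\|B\|\le n$ always. By Lemma A.1, $\|B\|\le Cp^2$ if $G$ is regular. By Lemma A.2, irregular matrices contribute $o(1)$ to every expectation below.

*The circular case $s=0$.* Let $D=\mathrm{diag}(e^{i\vartheta t})$. Then $D^\dagger SD=e^{i\vartheta}S$, and $H(DG)$ equals $DH(G)$ times a diagonal unitary matrix. Hence
$$F(DG,z)=e^{ik\vartheta}F(G,e^{i\vartheta}z).$$
The matrices $DG_0$ and $G_0$ have the same law, and $\mathbb EF(G_0,\cdot)$ is analytic in the disc and continuous on its closure. Averaging over $\vartheta$ gives $\mathbb EF(G_0,z)=0$ for $k\ge1$.

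*Passage to the real case $s=1$.* Gaussian integration by parts gives
$$\frac{d}{ds}\mathbb EF(G_s,z)=\frac12\sum_a\mathbb E(\partial_a^2+\bar\partial_a^2)F,$$
where $\partial_a$ and $\bar\partial_a$ are the Wirtinger derivatives in the entry $a=(t,i)$. With $H_a=\partial_aH$, differentiation yields $\partial_a^2F=-2\,\mathrm{tr}(B_1H_aB_2H_a)$, where
$$B_1=BH^\dagger S^k(I-HBH^\dagger A_z),\qquad B_2=BH^\dagger A_z .$$
The matrix $H_a$ has the entry $n^{-1/2}$ at the positions $(t+j,(j,i))$, $0\le j<p$, and zeros elsewhere. Therefore
$$\Big|\sum_a\mathrm{tr}(B_1H_aB_2H_a)\Big|=\frac1n\Big|\sum_{t,i,j,j'}(B_1)_{(j',i),t+j}(B_2)_{(j,i),t+j'}\Big|\le\frac pn\|B_1\|_F\|B_2\|_F .$$
Both matrices have $Np\le n$ rows. For regular $G$ their operator norms are at most $Cp^4$ and $Cp^2$, so the bound is $Cp^7$. The terms $\bar\partial_a^2F$ are complex conjugates of terms of the same form. Thus $|\mathbb EF(G_1,z)|\le Cp^7$, where $G_1$ here means $G_s$ at $s=1$.

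*Ridge and centering.* Removing $n^{-1}I$ changes $B$ by at most $Cp^4/n$, and hence the trace by at most $Cp^4$. Centering changes $H$ by a matrix of rank at most $p$. It therefore changes $R_z$ by a matrix of rank at most $4p$ and norm at most $Cp^2$, and the trace by at most $Cp^3$. ∎

### Proof of Lemma A.4

Put $J=H_+(V^c)$. Let $f_V$ and $\Gamma_V$ be the spectral density and autocovariances of the rows of $V$ when all $a_{j,t}=0$. So $f_V$ is block diagonal, with a compression of $f$ and an identity as its blocks. Integrals are over $[-\pi,\pi]$ with respect to $d\omega/2\pi$.

For a matrix function $g$, let $\mathcal T(g)$ have the blocks $\int ge^{i(j-j')\omega}$, $-1\le j,j'<p$. Writing $\beta(\omega)=\sum_j\beta_je^{-ij\omega}$, we have $\beta'^\dagger\mathcal T(g)\beta=\int\beta'(\omega)^\dagger g(\omega)\beta(\omega)$. In this notation $S$ acts as multiplication by $e^{i\omega}$.

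**Step 1: quadratic forms.** Suppose first that all $a_{j,t}=0$. Let $\mathsf M$ be one of $I_{\mathcal J}$, $P^G$, $A_zR_z^G$ and $SR_z^G$. These have norms at most $\nu=1$, $1$, $Cp$ and $Cp^2$, respectively. Put
$$\tau_k=\frac1n\mathbb E\,\mathrm{tr}(\mathsf MS^k),\qquad\mu_{\mathsf M}(\omega)=\sum_k\tau_ke^{-ik\omega},\qquad D(\mathsf M)=J^\dagger\mathsf MJ-\mathcal T(f_V\mu_{\mathsf M}).$$
Since $n\mu_{\mathsf M}(\omega)$ is the expected quadratic form of $\mathsf M$ at $(e^{it\omega})_{t\in\mathcal J}$, we have $|\mu_{\mathsf M}|\le2\nu$. We claim that
$$\mathbb E\|D(\mathsf M)\|^2\le C\nu^2d^2p^3/n.\tag{10}$$

An entry of block $(j,j')$ of $J^\dagger\mathsf MJ$ has the form $n^{-1}V_{\cdot a}^\top\mathsf M'V_{\cdot b}$. Here $\mathsf M'$ is the compression of $S^j\mathsf MS^{-j'}$ to the centered vectors in $\mathbb C^n$. Given $G$, this entry has variance at most $C\nu^2/n$, by parts 1 and 2 of Assumption 2.1. There are at most $Cd^2p^2$ entries.

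The compression is a change of rank at most $2(p+1)$. So the conditional mean of the block is
$$\sum_h\Gamma_V(h)\,n^{-1}\mathrm{tr}(\mathsf MS^{j-j'-h})+O(\nu p/n)$$
in operator norm. If both versions of $G^c$ are regular, replacing one column of $G$ changes $\mathsf M$ by a matrix of rank at most $4p$. By the Efron–Stein inequality and Lemma A.2, each normalized trace thus has variance at most $C\nu^2p/n$. Summing over the $(p+1)^2$ blocks proves (10).

A linear form $\sum_tw_tV_{ta}$ has fourth absolute moment at most $C\|w\|^4$. Applying this to the entries of $L_z^GJ$, and Cauchy–Schwarz to each row, gives
$$\mathbb E\|L_z^GJ\|_{\ell^2\to\ell^4}^4\le Cn(dp)^2p^4/n^2=Cd^2p^6/n.\tag{11}$$

**Step 2: uniformity and concentration.** By (10) with $\mathsf M=I_{\mathcal J}$ and the lower bound on $f$, the matrix $V_0^c$ is $C$-regular with probability tending to one. Given such a $V_0$, apply Lemma A.2 to $[G_1,G]$, once with $\Pi=0$ and once with the projection onto the range of $H_+(V_0^c)$. It follows that $[V^c,G^c]$ is regular outside an event of probability $4e^{-n/p^2}$. This fixes $\Lambda$. Define
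$$\Delta=\sup_{|z|=1}\Big\{p^2\|D(I_{\mathcal J})\|+\|D(P^G)\|+p^2\|D(A_zR_z^G)\|+\|D(SR_z^G)\|+p\|L_z^GJ\|_{\ell^2\to\ell^4}\Big\}.$$

We have $R_z-R_{z'}=(z-z')R_zSR_{z'}$. So when $\|J\|\le C$, the last three terms are Lipschitz in $z$, with constants $Cp^5$, $Cp^4$ and $Cp^4$. At a fixed $z$, by (10) and (11), they exceed a fixed positive number with probabilities $O(d^2p^9/n)$, $O(d^2p^7/n)$ and $O(d^2p^{10}/n)$. A union bound over a grid for each term gives $O(d^2p^{14}/n)$. Hence $\Delta\to0$ in probability.

Restoring the $a_{j,t}$ changes $J$ by $o(p^{-6})$, by (1), and changes $\Delta$ by $o(p^{-3})$. So the conclusions of this step hold for general $a_{j,t}$.

Choose $\delta_n'\to0$ with $\delta_n'\ge p^{-1/4}$ and $P(\Delta>\delta_n')\to0$. Let $\mathcal V_n$ consist of those $V_0$ for which $V_0^c$ is $C$-regular and
$$P\big([V^c,G^c]\text{ is regular and }\Delta\le\delta_n'\,\big|\,V_0\big)\ge\tfrac12 .$$
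Then $P(V_0\in\mathcal V_n)\to1$.

For two regular noise matrices, the resolvent identity gives $\|R_z-R_z'\|\le Cp^4\|H-H'\|$. So on the set where $[V^c,G^c]$ is regular, $\Delta$ is a Lipschitz function of $(G_1,G)$ in the Frobenius norm, with constant $Cp^6\sqrt{p/n}$. By the Gaussian isoperimetric inequality, for $V_0\in\mathcal V_n$ both regularity and $\Delta\le2\delta_n'$ hold outside an event of probability $C\exp(-n/(Cp^{27/2}))$. The rest of the proof is deterministic on this event.

**Step 3: an innovation of the signal.** The function $f_B=B^\top f_VB$ is bounded above and below. It has three derivatives whose bounds and moduli of continuity are uniform in $B$ and $n$. Let $Q$ be a de la Vallée Poussin mean of $f_B^{-1}$ of degree between $p-1$ and $p$, and put $\tilde f=Q^{-1}$. Jackson's theorem gives
$$\sup_\omega\|\tilde f-f_B\|=o(p^{-3})\tag{12}$$
uniformly in $B$. Also $\tilde f''$ is uniformly bounded, so the norms of the Fourier coefficients of $\tilde f$ have a bounded sum.

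By the matrix Fejér–Riesz theorem, $Q=\Theta\Theta^\dagger$, where $\Theta$ is a polynomial in $e^{-i\omega}$ of degree at most $p$ that is invertible on the closed disc. Write $z=e^{-i\omega_0}$ and put
$$\beta(\omega)=ze^{i\omega}\,\Theta(\omega)\Theta(\omega_0)^{-1}\gamma .$$
This has lags $-1,\dots,p-1$ and three properties:

- $\beta(\omega)-\gamma$ is divisible by $1-ze^{i\omega}$. Hence $\rho=H_+(V^cB)\beta$ lies in $u+A_zK(V^cB)$.
- $\tilde f\beta=ze^{i\omega}(\Theta^\dagger)^{-1}\Theta(\omega_0)^{-1}\gamma$ contains only strictly positive powers of $e^{i\omega}$.
- $\beta^\dagger\tilde f\beta$ is the constant $\gamma^\dagger\tilde f(\omega_0)\gamma$. In particular $\|\beta\|\le C\|\gamma\|$.

**Step 4: the noise does not disturb it.** Put $x=L_z^G\rho$. Then $x\in u+A_zK(M)$, $x\perp K(G^c)$, and $p\|x\|_4\le C\Delta\|\gamma\|$.

Let $\beta'$ be a unit vector with lags $0,\dots,p-1$. By the definition of $\Delta$ and (12),
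$$\langle H(V^cB)\beta',x\rangle=\int\beta'^\dagger\tilde f\beta\,\big(\mu_{I_{\mathcal J}}-\mu_{A_zR_z^G}\big)+o(p^{-2})\|\gamma\| .$$
The function $\beta'^\dagger\tilde f\beta$ contains only strictly positive powers of $e^{i\omega}$, and its coefficients have absolute sum at most $Cp\|\gamma\|$. So only the $\tau_k$ with $k\ge1$ contribute to the integral. They vanish for $I_{\mathcal J}$, and by Lemma A.3 they are $O(p^7/n)$ for $A_zR_z^G$. The integral is thus $O(p^8/n)\|\gamma\|$, which proves (3).

Next, Lemma A.1(c) and (12) give
$$\|x\|^2=\int\beta^\dagger\tilde f\beta\,\big(\mu_{I_{\mathcal J}}+2\mathrm{Re}\,z\mu_{SR_z^G}\big)+o(1)\|\gamma\|^2 .$$
Since $\beta^\dagger\tilde f\beta$ is constant, only $\tau_0$ contributes. For $SR_z^G$ it is $O(p^7/n)$, by Lemma A.3. Hence $\|x\|^2=\gamma^\dagger f_B(\omega_0)\gamma+o(1)\|\gamma\|^2$. The bound on $D(I_{\mathcal J})$ gives
$$\langle u,S^hu\rangle=\gamma^\dagger B^\top\Gamma_V(h)B\gamma+o(1)\|\gamma\|^2,\qquad|h|\le p,$$
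uniformly in $h$. This proves (4).

Finally, for $\mathsf M=P^G$ we have $\tau_0=Np/n+o(1)=mp/n+o(1)$. For $k\ne0$ we have $\tau_k=O(p^7/n)$, by Lemma A.3 and symmetry. So $\langle Su,P^GSu\rangle=(mp/n+o(1))\|u\|^2$, which gives (5). ∎

### Proof of Lemma A.5

Condition on all coordinates except $n-1$ Gaussian ones. The Gram matrix $D$ of the corresponding $\varphi_j$ is positive definite. In an orthonormal basis of $\mathbf 1^\perp$, completing the square gives
$$n\mathbf Y\mathbf Y^\dagger=(G'D^{1/2}+B_1)(G'D^{1/2}+B_1)^\top+B_2,$$
where $G'$ is a square standard Gaussian matrix and $B_1,B_2$ are fixed. The map $Z\mapsto ZZ^\top$ is a submersion at invertible $Z$, so this matrix has a density. The true law is absolutely continuous with respect to $P^\circ$, since its divergence is finite. ∎

### Proof of Lemma A.6

By Lemma A.5, $E$ is almost surely well defined and has dimension $m$. Let $\Omega_n$ be the event that $V_0\in\mathcal V_n$ and $\mathrm{tr}\,\hat{\mathcal C}_0\le\mathbb E\|X_0\|^2+1$. By the ergodic theorem, $P(\Omega_n)\to1$.

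**Step 1: a random rotation.** Work under $P^\circ$ and on $\Omega_n$. Let $O$ be Haar distributed on the orthogonal matrices that fix $\mathcal L=\mathrm{span}(\mathbf 1,V_0)$ pointwise, independently of the data given $V_0$. Then $(V_0,O\mathbf Y)$ has the law of $(V_0,\mathbf Y)$. The rotation leaves $\hat{\mathcal C}_0$ unchanged and replaces $E$ and $u_v$ by $OE$ and $Ou_v$. It therefore suffices to prove the assertions for the rotated data.

Fix one of the $m+1$ vectors $u$. Choose $E_2\subset E$ of dimension $N$, orthogonal to the columns of $V_0^c$ and to $\mathrm{Re}\,u$ and $\mathrm{Im}\,u$. Put $E_1=E\ominus E_2$. Below we choose an orthonormal frame $[F_1,F_2]$ in $\mathcal L^\perp$, where $F_2$ spans $E_2$ and $F_1$ has as many columns as $G_1$.

Given the data, $O[F_1,F_2]$ is a uniformly distributed frame in $\mathcal L^\perp$. After enlarging the probability space, we may take it to be the Gram–Schmidt orthonormalization of the projection of $[G_1,G]$ onto $\mathcal L^\perp$, with $(G_1,G)$ independent of the original data. Then
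$$\mathrm{span}(V_0^c,OF_1)=\mathrm{span}\,V^c,\qquad OE_2=\mathrm{span}\,(I-\Pi_V)G^c,$$
where $\Pi_V$ projects onto the span of $V^c$.

**Step 2: comparison with signal plus noise.** We construct $M=[V^cB,G^c]$ and a basis $\tilde M$ of $OE$, whose first block spans $OE_1$, such that
$$\|\tilde M-M\|\le C\sqrt n\,p^{-3}.\tag{13}$$

*Case $m\le n/p^6$.* Since $\dim E_1\le d+2$, we can choose $F_1$ with $E_1\subset\mathrm{span}(V_0^c,F_1)$. Then $OE_1=\mathrm{span}\,V^cB$ for some $B$ with orthonormal columns. Put $\tilde M=[V^cB,(I-\Pi_V)G^c]$. Given $V$, the norm $\|\Pi_VG^c\|$ is that of a $(2d+2)\times N$ standard Gaussian matrix. So (13) holds outside an event of probability $\exp(-n/(2p^6))$.

*Case $m>n/p^6$.* A vector $w=n^{-1/2}V_0^c\gamma$ equals $\mathbf Y\sum_j\gamma_j\psi_j$. Since $\hat\lambda_{m+1}\le C/m$,
$$\mathrm{dist}(w,E)^2\le\hat\lambda_{m+1}s_d\|\gamma\|^2\le Cp^6s_d\,n^{-1}\|w\|^2\le p^{-6}\|w\|^2 .$$
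Thus $P_E\,\mathrm{span}\,V_0^c$ is a $d$-dimensional subspace of $E_1$. Let $F_1$ span its orthogonal complement in $E_1$. This complement has dimension two and is orthogonal to $\mathcal L$. Take $B=I$ and $\tilde M=P_{OE}M$. The span of $M$ is the orthogonal sum of $\mathrm{span}\,V_0^c$ and a subspace of $OE$. So (13) holds whenever $M$ is regular.

**Step 3: transfer of the bounds.** Suppose that (13) and the conclusions of Lemma A.4 hold. Then
$$\|H_+(\tilde M)-H_+(M)\|\le Cp^{-5/2},$$
so $\tilde M$ is $2\Lambda$-regular. Write $Ou=n^{-1/2}\tilde M\binom\gamma0$ and put $u'=n^{-1/2}M\binom\gamma0$. Then $\|\gamma\|\le C\|u\|$ and $\|u'-Ou\|\le Cp^{-3}\|u\|$.

Let $x=H_+(M)b$ be the vector given by Lemma A.4 for $u'$. By (4) with $q=0$, we have $\|b\|\le C\|u\|$. The vector $\tilde x=H_+(\tilde M)b$ lies in $Ou+A_zK(\tilde M)$ and is within $Cp^{-5/2}\|u\|$ of $x$. Lemma A.1(b) and (3) now give, for the operator $L_z$ of $OE$,
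$$\|L_zOu-x\|\le C(\delta_n/p+p^{-3/2})\|u\| .$$
Hence (6) and (7) follow from (3) and (4), with a larger $\delta_n$. In the same way, (8) follows from (5) by applying $H_+(\tilde M)$ to the coefficients of the residual of $Su'$ on $K(M)$.

**Step 4: return to the true law.** Let $\mathcal B_n$ be the event that $\Omega_n$ occurs and the assertions fail. A union bound over the $m+1$ vectors gives
$$P^\circ(\mathcal B_n)\le Cn\exp\big(-n/(Cp^{27/2})\big)\le\exp(-n/p^{14}),$$
because $p\to\infty$ and $n/p^{27/2}\ge n^{1/28}$. The standard entropy inequality
$$P(\mathcal B_n)\le\frac{\mathrm{KL}(P\,|\,P^\circ)+\log2}{\log(1/P^\circ(\mathcal B_n))}$$
and (2) give $P(\mathcal B_n)\to0$. ∎

### Proof of Theorems 2.1 and 3.1

Work on the event of Lemma A.6, and write $u_i=u_{\hat v_i}$. Note that $\sum_i\|u_i\|^2\le\mathrm{tr}\,\hat{\mathcal C}_0=O_P(1)$.

Let $\mathbf X$ be defined like $\mathbf Y$, with $X_t$ in place of $Y_t$. By (1), $\|\mathbf Y-\mathbf X\|_{HS}\to0$. Comparing $P_E\mathbf Y$ with the restriction of $\mathbf Y$ to the first $m$ vectors of a fixed orthonormal basis gives
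$$\sum_{j>m}\hat\lambda_j=o_P(1),\qquad\|P_E\mathbf Y-\mathbf X\|_{HS}=o_P(1).\tag{14}$$
So $\mathbb E^*\|U_1^*\|^2=o_P(1)$. The $U_t^*$ are therefore negligible in (b), and by Doob's inequality also in (a). We omit them from now on.

**Step 1: from sequences to bootstrap variables.** Let $\Xi$ be the $n\times m$ matrix of scores. To $x=H_+(\Xi)b\in K+SK$ associate the process $x_t^*=\sum_{j=-1}^{p-1}b_j^\top\xi^*_{t-j}$. This map is linear. It satisfies $(Sy)^*_t=y^*_{t+1}$ for $y\in K$, and $(u_v)_t^*=\langle X_t^*,v\rangle$.

The Yule–Walker equations are the normal equations for projecting the columns of $S\Xi$ onto $K$. By Lemma A.1, $PS$ has spectral radius less than one on $K$, so the fitted VAR is stable.

Suppose that $x\in K+SK$ is orthogonal to $K$. Then $x=n^{-1/2}(I-P)S\Xi b$ for some $b\in\mathbb C^m$. Hence $x_t=n^{-1/2}b^\top\hat e_{t+1}$ for $p\le t<n$, and
$$x_t^*=b^\top e^*_{t+1}=\sqrt n\,(x_{I_{t+1}-1}-\bar x),$$
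where $\bar x$ is the mean of $x_p,\dots,x_{n-1}$. Only $2p$ entries of $x$ are left out, and all its entries sum to zero. Therefore
$$\mathbb E^*|x_t^*|^2\le\frac n{n-p}\|x\|^2,\qquad\mathbb E^*|x_t^*|^4\le Cn\|x\|_4^4,\tag{15}$$
$$\big|\mathbb E^*|x_t^*|^2-\|x\|^2\big|\le C\Big(\sqrt p\,\|x\|_4^2+\frac pn\|x\|^2\Big).\tag{16}$$
Apply (15) to $x=(I-P)Su_i$, sum over $i$ and use (8). This proves (c).

**Step 2: the spectral density.** For $u=u_v$ and $y=R_zu$, we have $u=L_zu+y-zSy$. Thus
$$u_t^*=(L_zu)_t^*+y_t^*-zy^*_{t+1}.\tag{17}$$
The first term is an i.i.d. sequence, and the others telescope in $\sum_tz^tu_t^*$. For $z=e^{i\omega}$ it follows that
$$2\pi\langle v,\mathcal F^*_\omega v\rangle=\mathbb E^*|(L_zu_v)^*_0|^2,\qquad2\pi\,\mathrm{tr}\,\mathcal F_\omega^*=\sum_i\mathbb E^*|(L_zu_i)^*_0|^2 .$$

Fix $v$ and $q$. By (6), (7) and (16), these quantities differ from $\sigma_q(u_v,z)$ and $\sum_i\sigma_q(u_i,z)$ by at most $C_vb_q+o_P(1)$, uniformly in $z$. By (14) and the ergodic theorem, the latter converge uniformly in $z$ to the quadratic form and the trace of $\sum_{|h|\le q}\mathcal C_he^{-ih\omega}$. Since $\|\mathcal C_h\|_N\le C\|\Gamma(h)\|$, letting $q\to\infty$ gives
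$$\sup_\omega|\langle v,(\mathcal F_\omega^*-\mathcal F_\omega)v\rangle|=o_P(1),\qquad\sup_\omega|\mathrm{tr}(\mathcal F^*_\omega-\mathcal F_\omega)|=o_P(1).$$

Choose a finite rank projection $\Pi$ that makes $\sup_\omega\mathrm{tr}((I-\Pi)\mathcal F_\omega)$ small. By polarization, $\Pi(\mathcal F^*_\omega-\mathcal F_\omega)\Pi\to0$ uniformly, so $\mathrm{tr}((I-\Pi)\mathcal F^*_\omega)$ is small as well. For nonnegative operators $F$,
$$\|F-\Pi F\Pi\|_N^2\le4\,\mathrm{tr}F\cdot\mathrm{tr}((I-\Pi)F).$$
This proves (b).

**Step 3: the telescoping term.** Take $u=u_i$ and $y=R_1u$, and put $c_k=(I-P)S(PS)^ky$. Iterating $Sy=(I-P)Sy+PSy$ gives
$$y_t^*=\sum_{k\ge0}(c_k)^*_{t-1-k},\qquad\sum_k\|c_k\|^2=\|y\|^2\le Cp^4\|u\|^2 .$$
The summands are independent and centered. By (15),
$$\mathbb E^*|y_t^*|^4\le Cp^8\|u\|^4+Cn\sum_k\|c_k\|_4^4.\tag{18}$$

For $w\in K$ we have $L_zw=z(I-P)SR_zw$. Also $(1-z)R_zR_1=R_1-zR_z$. So for $|z|=1$, $z\neq1$,
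$$c(z):=\sum_kz^kc_k=z^{-1}L_zR_1u=\frac{L_1u-L_zu}{1-z}.$$
Lemma A.1 bounds the first expression and (6) bounds the second:
$$\|c(e^{i\omega})\|_4\le C\min\Big(p^3,\frac{\delta_n}{p|\omega|}\Big)\|u\| .$$
Apply the Hausdorff–Young inequality to each coordinate, then Minkowski's inequality, and split the integral at $|\omega|=\delta_n/p^4$. This yields
$$\Big(\sum_k\|c_k\|_4^4\Big)^{1/4}\le\Big(\int\|c(e^{i\omega})\|_4^{4/3}\Big)^{3/4}\le C\delta_n^{3/4}\|u\| .$$

Put $\mathcal Y_t^*=\sum_i(R_1u_i)_t^*\hat v_i$. By (18) and Minkowski's inequality,
$$(\mathbb E^*\|\mathcal Y_t^*\|^4)^{1/2}\le C\big(p^4+\sqrt n\,\delta_n^{3/2}\big)\sum_i\|u_i\|^2=o_P(\sqrt n).$$
Markov's inequality and a union bound show that $n^{-1/2}\max_{t\le n+1}\|\mathcal Y^*_t\|\to0$ in bootstrap probability, in probability.

**Step 4: the invariance principle.** By (17) with $z=1$,
$$\sum_{t\le k}X_t^*=\sum_{t\le k}D_t^*+\mathcal Y_1^*-\mathcal Y^*_{k+1},\qquad D_t^*=\sum_i(L_1u_i)^*_t\hat v_i .$$
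The $D_t^*$ are i.i.d. and centered. Their covariance operator $2\pi\mathcal F_0^*$ converges to $C_W$ in nuclear norm, by Step 2. For each fixed $v$, (6) and (15) give Lyapunov's condition,
$$n^{-1}\mathbb E^*\langle D_1^*,v\rangle^4\le C\|L_1u_v\|_4^4=o_P(1).$$

Every subsequence has a further subsequence along which these statements, for all $v$ in an orthonormal basis, and the conclusion of Step 3 hold almost surely. Along it, the invariance principle for triangular arrays applies to each finite-dimensional projection of the partial sums of the $D_t^*$. The remaining part is uniformly small, by Doob's inequality and the convergence in nuclear norm. This proves (a). ∎

### Proof of Theorem 2.2

Apply Lemma A.5 with any $d$ such that $\kappa_d<\infty$. Lebesgue measure on the symmetric matrices is orthogonally invariant. So the law of $E$ is absolutely continuous with respect to the uniform law on the $m$-dimensional subspaces of $\mathbf 1^\perp$.

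Always $K(E)\subset\mathcal Z$, the space of sequences supported on $\{1,\dots,n+p-1\}$ whose entries sum to zero. Let $\mathbf e_t$ be the unit vectors. Equality holds if $E$ contains $\mathbf e_{k_i+1}-\mathbf e_{k_i+2}$ for $k_i=\min((i-1)p,n-2)$, $i\le m$. Indeed, $k_m=n-2$, so the lags of these vectors give all first differences in $\mathcal Z$.

The subspaces with $K(E)\ne\mathcal Z$ therefore form a proper algebraic subset, and $K(E)=\mathcal Z$ almost surely. Each column of $(I-P)S\Xi$ is then orthogonal to $\mathcal Z$, and hence constant on $\{1,\dots,n+p-1\}$. So the residuals $\hat e_{p+1},\dots,\hat e_n$ coincide, whichever solution of the normal equations is used, and they vanish after centering.

Thus $X_t^*=U_t^*$. Since $p=o(n)$ forces $m\to\infty$, Doob's inequality and (14) give
$$\mathbb E^*\sup_t\|Z_n^*(t)\|^2\le4\sum_{j>m}\hat\lambda_j=o_P(1).\qquad∎$$
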